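# Distribution-free Testing for Polynomial Threshold Functions: (Almost) Tight Tradeoffs between Samples and Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Patel showed that a distribution-free tester for halfspaces over $\{0,1\}^n$ that draws $k$ samples needs $\exp(\tilde\Omega(\sqrt{n/k}))$ queries, and asked whether other testing problems exhibit such tradeoffs.

We study this question for polynomial threshold functions (PTFs) of any constant degree $d$, and obtain tradeoffs with matching upper and lower bounds. Every tester that makes $Q$ queries needs $\tilde\Omega(n^d/(\epsilon\log Q))$ samples. For PTFs of degree $d\ge2$ and polynomial weight this is optimal for every $Q$ between $\mathrm{poly}(n/\epsilon)$ and $2^{0.99n}$. For PTFs of arbitrary weight we give a tester with $\tilde O(n^{d+1}/(\epsilon^2\log^2Q))$ samples. Hence, for constant $\epsilon$ and any constant $0<\alpha<1$, a budget of $2^{\alpha n}$ queries lowers the sample complexity from $\tilde\Theta(n^d)$ to $\tilde\Theta(n^{d-1})$. For intersections of two PTFs, even of two halfspaces, the same budget saves at most a polylogarithmic factor.

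## 1 Introduction

A function $f:\{0,1\}^n\to\{\pm1\}$ is a degree-$d$ *polynomial threshold function*, or PTF, if it is the sign of a polynomial of degree at most $d$. Halfspaces are the case $d=1$. For constant $d$ the class has VC dimension $\Theta(n^d)$, so about $n^d/\epsilon$ samples are necessary and sufficient for PAC learning it [5].

In *distribution-free testing* [16], an algorithm must only decide whether an unknown $f$ belongs to the class or is $\epsilon$-far from it under an unknown distribution $\mathcal D$. It has two resources: samples from $\mathcal D$, and queries to $f$ at points of its choice. For halfspaces, polynomial lower bounds on the sum of the two were proved in [15, 10]. Without queries, Blais, Ferreira Pinto Jr. and Harms [3] proved lower bounds for many classes, including halfspaces and PTFs, and the tight bound $\Theta(n/\epsilon)$ for halfspaces was recently obtained in [8].

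Chen and Patel [9] counted the two resources separately. They proved that a halfspace tester over $\{0,1\}^n$ with $k$ samples, for $n^{.99}\le k\le O(n/\log^3n)$, makes $\exp(\tilde\Omega(\sqrt{n/k}))$ queries, and they asked whether tradeoffs of this kind occur elsewhere. Their theorem is only a lower bound. It leaves open whether a large query budget really can replace samples, and if so, at what rate.

**Our contribution.** We prove a lower bound for every degree, and give testers that meet it. Throughout, $d\ge1$ and $0<\alpha<1$ are constants. A PTF has *weight* at most $W$ if it is the sign of an integer polynomial whose coefficients sum to at most $W$ in absolute value. Our lower bounds apply to adaptive testers with two-sided error.

**THEOREM 1.1.** *Let $\epsilon\le1/6$ and $Q\le2^{\alpha n}$. If $d=1$, assume $Q\le 2^{n/\log^3n}$. Any distribution-free $\epsilon$-tester for degree-$d$ PTFs that makes at most $Q$ queries must draw*
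$$\Omega\left(\frac{n^d}{\epsilon\,\log n\,(\log Q+\log^{d+2}n)}\right)$$
*samples. For $d\ge2$ this holds even if the tester is only required to accept PTFs of weight at most $n^{8d}$.*

**THEOREM 1.2.** *Let $(n/\epsilon)^{15d}\le Q\le2^n$. There are distribution-free $\epsilon$-testers with one-sided error and at most $Q$ queries that draw*

*(i) $O\big(n^d\log W/(\epsilon\log Q)\big)$ samples, for degree-$d$ PTFs of weight at most $W$, where $W\ge2$;*

*(ii) $O\big(n^{d+1}\log(n/\epsilon)/(\epsilon^2\log^2Q)\big)$ samples, for all degree-$d$ PTFs.*

Together these determine the tradeoff up to $\mathrm{polylog}(n)$ factors in two settings.

**COROLLARY 1.1.** *Let $d\ge2$ and $\epsilon\le1/6$.*

*(i) If $n^{8d}\le W\le2^{\mathrm{polylog}(n)}$ and $(n/\epsilon)^{15d}\le Q\le2^{\alpha n}$, then testing degree-$d$ PTFs of weight at most $W$ with $Q$ queries takes $\tilde\Theta(n^d/(\epsilon\log Q))$ samples.*

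*(ii) If $\epsilon$ is constant, then testing arbitrary degree-$d$ PTFs with $2^{\alpha n}$ queries takes between $\Omega(n^{d-1}/\log n)$ and $O(n^{d-1}\log n)$ samples.*

The saving of a factor $n$ in (ii) is specific to a single threshold. Intersections of two degree-$d$ PTFs also have VC dimension $\Theta(n^d)$, so they can be tested with $O(n^d\log(1/\epsilon)/\epsilon)$ samples [5, 16]. For this class there is essentially no tradeoff.

**THEOREM 1.3.** *Let $\epsilon\le1/4$. Any distribution-free $\epsilon$-tester for intersections of two degree-$d$ PTFs that makes at most $2^{\alpha n}$ queries must draw $\Omega(n^d/(\epsilon\log^{d+2}n))$ samples.*

We do not determine the tradeoff for arbitrary weights at intermediate values of $Q$, where Theorems 1.1 and 1.2(ii) differ by a factor of about $n/\log Q$. For halfspaces, with constant $\epsilon$ and $\log^2n\le k\le n/\log^5n$ samples, they place the number of queries between $2^{\tilde\Omega(n/k)}$ and $2^{\tilde O(n/\sqrt k)}$. The lower bound squares the exponent of [9], and closing the remaining gap is open. We also make no claim about the running time of our testers.

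**1.1 Proof Overview** Chen and Patel use a fixed "restricting" hyperplane to make all queries outside a subset $H$ of the cube useless. They obtain $H$ by the probabilistic method. Our $H$ is explicit: it is the solution set of linear equations that force $x$ to encode a triple $(u,v,a)$. Here $u$ and $v$ are addresses in a table of size $P\approx n^d/q$, and $a$ is a secret of $q\approx\log Q$ bits. A degree-$d$ polynomial can look up entries of such a table. Using this, we show that a random set of $P/100$ points of $H$ is *exactly* the set of positive points of a PTF on $H$. The polynomial implements two classical data structures, a Bloom filter [4, 17] and a retrieval structure on a random forest [14]. A query then reveals nothing unless it guesses a secret.

As in [3, 9], the rest of the lower bound hides the support size of a distribution. The square root in [9] comes from the dependence of the support size bound on the ratio between the two supports. We avoid this loss by running the moment matching argument of [18, 20] directly. In the far case it lets us spread a constant fraction of the positive mass over arbitrarily many points.

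Theorem 1.2(i) is a short adaptation of the halving argument that Bshouty, Goldman, Hancock and Matar [7] use to trade equivalence queries for membership queries. For arbitrary PTFs that argument needs about $n^{d+1}/\log Q$ samples, which never beats the VC bound.

The tester for Theorem 1.2(ii) instead keeps a measure $\nu$ on the cube, and uses queries to find a PTF $g$ that is extremely close to $f$ under $\nu$. The mistakes of $g$ may still have large mass under $\mathcal D$. Our Container Lemma shows that $\tilde O(n^d/\log Q)$ of them determine a set of small $\nu$-measure that contains most of the others. The tester multiplies the weight of this set by $Q^{\Omega(1)}$ and repeats, in the manner of Clarkson's reweighting [12]. This can happen only $O(n/(\epsilon\log Q))$ times.

The Container Lemma combines Chow's theorem [11] with Clarkson–Shor sampling [13] and a degree argument from the container method [2, 19]. The closest earlier result is that of Braverman, Kol, Moran and Saxena [6], whose containers for halfspaces in $\mathbb R^N$ at accuracy $1/Q$ take $O(N\log(NQ))$ bits to specify. Because monomials take integer values, the number of points that specify our containers *decreases* as $Q$ grows.

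For Theorem 1.3 we use two thresholds to check an equation, and hence an authentication tag. Using unforgeable tags against queries goes back to Angluin and Kharitonov [1]. The way we shift the key follows the "lock and key" coupling of [8].

## 2 Preliminaries

**Notation.** We write $[m]=\{0,\dots,m-1\}$, and $\log$ has base two. Asymptotic notation hides factors that depend on $d$ and $\alpha$, and $n$ is sufficiently large. The *weight* of an integer polynomial is the sum of the absolute values of its coefficients. Let $N=\binom n{\le d}$, and let $\phi(x)\in\{0,1\}^N$ list the multilinear monomials of degree at most $d$ evaluated at $x$. Every degree-$d$ PTF can be written as $\mathrm{sgn}(w^T\phi(x))$ with $w^T\phi(x)\ne0$ on the whole cube. From now on, PTF means degree-$d$ PTF.

**Distribution-free Testing.** A function $f$ is *$\epsilon$-far* from a class $\mathfrak C$ under $\mathcal D$ if $\Pr_{x\sim\mathcal D}[f(x)\ne h(x)]\ge\epsilon$ for every $h\in\mathfrak C$.

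**DEFINITION 2.1.** *An $\epsilon$-tester for $\mathfrak C$ may draw independent unlabeled samples from an unknown $\mathcal D$ and adaptively query an unknown $f$. With probability at least $2/3$, it must accept when $f\in\mathfrak C$ and reject when $f$ is $\epsilon$-far from $\mathfrak C$ under $\mathcal D$. It has one-sided error if it never rejects a member of $\mathfrak C$.*

Queries used to label samples count toward $Q$. We need the following form of Chow's theorem, proved in Appendix A. Copies of a point in a multiset are treated as distinct elements.

**LEMMA 2.1. (CHOW [11])** *Let $Y$ be a finite multiset of points of the cube, and let $g:Y\to\{\pm1\}$. For a PTF $h$, put $\Delta_h=\{y\in Y:h(y)\ne g(y)\}$. Among sets of this form, $\Delta_h$ is determined by the vector $\sum_{y\in\Delta_h}g(y)\phi(y)$. In particular, PTFs induce at most $(|Y|+1)^N$ labelings of $Y$, and there are at most $e^{Nn}$ PTFs.*

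## 3 Warm-Up: Testing PTFs of Small Weight

**LEMMA 3.1.** *Let $\mathfrak C$ be a finite class with $|\mathfrak C|\ge2$, and let $Q\ge(10\log|\mathfrak C|/\epsilon)^2$. Then $\mathfrak C$ has a one-sided $\epsilon$-tester with at most $Q$ queries and $O\big((1+\log|\mathfrak C|/\log Q)/\epsilon\big)$ samples.*

*Proof.* Let $\eta=Q^{-1/2}$ and $M=\lfloor\log|\mathfrak C|/\log(1/\eta)\rfloor+1$. The tester maintains the set $\mathcal V$ of members of $\mathfrak C$ consistent with all answers so far, and rejects exactly when $\mathcal V$ becomes empty. It draws and queries $k=\lceil6M/\epsilon\rceil$ samples, one at a time. Before each sample, as long as some point receives each label from at least $\eta|\mathcal V|$ members of $\mathcal V$, it queries that point.

Each of these extra queries multiplies $|\mathcal V|$ by at most $1-\eta$ and leaves $\mathcal V$ nonempty. So the total number of queries is at most $k+\sqrt Q\ln|\mathfrak C|\le Q$.

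Suppose $f$ is $\epsilon$-far, and consider a moment when a sample is drawn. Call $x$ *useful* if fewer than $\eta|\mathcal V|$ members agree with $f$ at $x$. At every other point, fewer than $\eta|\mathcal V|$ members disagree with $f$. Averaging the distance to $f$ over $\mathcal V$ gives $\epsilon\le\Pr[x\text{ is useful}]+\eta$. Thus the sample is useful with probability at least $\epsilon/2$. After $M$ useful samples $\mathcal V$ is empty, so Markov's inequality shows that the tester rejects with probability at least $2/3$. ∎

Theorem 1.2(i) follows, because there are at most $\min\{(2W+1)^N,e^{Nn}\}$ PTFs of weight at most $W$, and $N\ge\log Q$.

## 4 Lower Bounds for Testing PTFs with Few Samples

**4.1 The Restricting Equations** Let $m=\lceil d\log n\rceil$.

**LEMMA 4.1. (ENCODING LEMMA)** *Fix $\beta\in[1/2,1)$, and let $q$ be an integer with $\log^{d+2}n\le q\le\beta n$. There are an integer $P=\Theta(n^d/q)$, with $P\le n^d/q$, and an injection $(u,v,a)\mapsto\langle u,v,a\rangle$ from $[P]\times[P]\times\{\pm1\}^q$ to $\{0,1\}^n$ whose image $H$ satisfies the following.*

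*(i) $H$ is the set of common zeros in the cube of at most $4n$ integer affine functions $\ell_1,\ell_2,\dots$, each of weight at most $n^{d+2}$.*

*(ii) For all $u_0,v_0\in[P]$, $j\in[q]$, $c\in[m]$ and $p\in[mP]$, each of the functions*
$$\mathbf 1[u=u_0]\,a_j,\qquad\mathbf 1[v=v_0]\,a_j,\qquad\mathbf 1[u+cv=p]$$
*agrees on $H$ with an integer polynomial of degree at most $d$ and weight at most $3$.*

*Proof.* A *digit* of base $b$ is a block of $b$ variables together with the equation that they sum to one. Its value in $[b]$ is a linear function of the block. Let
$$\sigma=\max\{1,\lfloor n/(12q)\rfloor\},\quad r=\lfloor(1-\beta)n/(4d)\rfloor,\quad P=\sigma r^{d-1},\quad\rho=\lceil(mP)^{1/d}\rceil .$$
Write each of $u$ and $v$ in mixed radix, using one digit of base $\sigma$, called its *slot*, and $d-1$ digits of base $r$. For each $c\in[m]$, write a number $p_c$ using $d$ digits of base $\rho$, and impose the linear equation $p_c=u+cv$. Then $\mathbf 1[u+cv=p]$ is a product of $d$ variables.

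Suppose first that $q\le n/12$. Let $y_s$, for $s\in[\sigma]$, be the variables of the slot of $u$. For each $s$ and $j$, add variables $z^+_{s,j},z^-_{s,j}$ and the equation $z^+_{s,j}+z^-_{s,j}=y_s$. Define $a_j=\sum_s(z^+_{s,j}-z^-_{s,j})$. Do the same for the slot of $v$, and add $q$ equations stating that the two resulting vectors $a$ are equal. If $u_0$ has slot $s$, then $\mathbf 1[u=u_0]a_j$ equals $z^+_{s,j}-z^-_{s,j}$ times a product of $d-1$ digit variables. The same holds for $v$.

If $q>n/12$, then $\sigma=1$, and we simply take $q$ free variables $z_j$ with $a_j=2z_j-1$. Again $\mathbf 1[u=u_0]a_j$ and $\mathbf 1[v=v_0]a_j$ have the required form.

The slots and the variables $z$ number at most $\beta n+2$. The digits of base $r$ use at most $(1-\beta)n/2$ variables. The numbers $p_c$ use $md\rho=O(m+n(m^{d+1}/q)^{1/d})=o(n)$ variables. So everything fits, and we add equations setting the unused variables to zero. Each triple $(u,v,a)$ corresponds to exactly one solution. There are at most $4n$ equations, and their coefficients are at most $mn^d$ in absolute value, which gives (i). ∎

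The single affine function $\ell=\sum_e(2n^{d+2}+1)^e\ell_e$ also vanishes exactly on $H$, since its last nonzero term dominates the earlier ones. For $A\subseteq H$, define $f_A$ to be $1$ on $A$ and $-1$ on $H\setminus A$. Outside $H$, let $f_A=-1$ if $d\ge2$, and let $f_A=\mathrm{sgn}(\ell)$ if $d=1$. The values outside $H$ do not depend on $A$.

**4.2 Random Sparse Sets Are PTFs** The *positions* of a pair $(u,v)\in[P]^2$ are the $m$ pairs $(c,u+cv)$ with $c\in[m]$. Two distinct pairs share at most one position.

**LEMMA 4.2.** *Let $K\le P/100$, and let $(u_i,v_i)$, for $i\in[K]$, be independent and uniform in $[P]^2$. With probability at least $0.999$, both of the following hold.*

*(a) The bipartite multigraph with edges $(u_i,v_i)$ is a forest. In particular, the pairs are distinct.*

*(b) Every $(u,v)\in[P]^2$ has a position that is not a position of any $(u_i,v_i)\ne(u,v)$.*

*Proof.* A cycle of length $2j$ gives a sequence of $2j$ distinct indices satisfying $2j$ independent equalities, each of probability $1/P$. So (a) fails with probability at most $\sum_{j\ge1}(K/P)^{2j}<2\cdot10^{-4}$.

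If (b) fails for $(u,v)$, then its $m$ positions are covered by $m$ distinct indices. A random pair has a given position with probability at most $1/P$. So (b) fails with probability at most $P^2(K/P)^m\le n^{2d}100^{-m}=o(1)$. ∎

**LEMMA 4.3. (SPARSE SET LEMMA)** *Let $A=\{\langle u_i,v_i,a^i\rangle:i\in[K]\}$, where $K\le P/100$ and the pairs $(u_i,v_i)$ satisfy (a) and (b). Then $f_A$ is a PTF. If $d\ge2$, its weight is at most $n^{8d}$.*

*Proof.* By (a), there are vectors $\mu_u,\mu'_v\in\mathbb Z^q$, with entries at most $K$ in absolute value, such that $\mu_{u_i}+\mu'_{v_i}=a^i$ for all $i$. To find them, assign zero to one vertex of each tree and solve outward. Call a position *marked* if it belongs to some $(u_i,v_i)$. By Lemma 4.1(ii), some polynomial $F$ of degree at most $d$ satisfies
$$F(\langle u,v,a\rangle)=(\mu_u+\mu'_v)^Ta-q+1-2Pq\cdot\#\{\text{unmarked positions of }(u,v)\}.$$
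Its weight is $O(m^2P^2q)$, which is at most $n^{2d+1}$.

If $(u,v)=(u_i,v_i)$, then $F=(a^i)^Ta-q+1$. This equals $1$ when $a=a^i$ and is at most $-1$ otherwise. Any other pair has an unmarked position by (b), so there $F\le2Kq+1-2Pq<0$. Hence $\mathrm{sgn}(F)=f_A$ on $H$.

For $d=1$, it follows that $f_A=\mathrm{sgn}(F+2n^{2d+1}\ell)$. For $d\ge2$, we have $f_A=\mathrm{sgn}(F-2n^{2d+1}\sum_e\ell_e^2)$, and this polynomial has weight at most $n^{4d+7}\le n^{8d}$. ∎

**4.3 Hiding Light Atoms** The next lemma is standard, and we prove it in Appendix A.

**LEMMA 4.4.** *For every integer $L\ge1$ there are finitely supported random variables $U\in[1/(4L^2),1]$ and $V\in\{0\}\cup[1/(4L^2),1]$ such that $\Pr[V=0]\ge1/2$ and $\mathbb E[U^i]=\mathbb E[V^i]$ for all $i\le L$.*

Let $Q$ be as in Theorem 1.1. Apply Lemma 4.1 with $\beta=(1+\alpha)/2$ and $q=\lceil\log Q+\log^{d+2}n\rceil$, and set
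$$L=\lceil2d\log n\rceil,\qquad\lambda=L/12,\qquad s=P/(10^4L),\qquad\eta=n^{-3d}.$$
The assumptions on $Q$ give $P=\Omega(\log^3n)$, so $s/\lambda\to\infty$. Let $V'$ be $V$ with the value $0$ replaced by $\eta$.

Take $X=U$ in the *yes case* and $X=V'$ in the *no case*. Independently for each value $\xi$ of $X$, create a $\mathrm{Poisson}(s\Pr[X=\xi]/(\lambda\xi))$ number of *atoms* of mass $\lambda\xi$. Atoms of mass $\lambda\eta$ are *light*. Place each atom at an independent uniform point of $H$. Let $A$ be the set of these points, and let $\mathcal D^+$ pick an atom with probability proportional to its mass.

In both cases the expected number of atoms is at most $s/(\lambda\eta)\le n^{4d}$. The total mass has mean $s$ and variance at most $s\lambda=o(s^2)$. In the event that there are no atoms, which has probability $o(1)$, define $\mathcal D^+$ arbitrarily.

Now form a *list*. Independently for each atom, write its location a $\mathrm{Poisson}(\omega)$ number of times, where $\omega$ is its mass, and then shuffle the entries. Given the atoms and the length of the list, the entries are independent draws from $\mathcal D^+$. The length has mean $s$ and variance at most $s+s\lambda$, so it is at least $s/2$ with probability $1-o(1)$.

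**LEMMA 4.5.** *The distributions of the list in the two cases have total variation distance $o(1)$.*

*Proof.* For $j\ge1$, let $n_j$ be the number of atoms written exactly $j$ times. Given these numbers, the list has the same distribution in both cases. By Poisson thinning, the $n_j$ are independent Poisson variables with means
$$\theta_j(X)=\frac s{j!}\,\mathbb E\big[(\lambda X)^{j-1}e^{-\lambda X}\big].$$
So the distance is at most $\sum_j|\theta_j(U)-\theta_j(V')|$. Define $\theta_j(V)$ by the same formula. Expanding the exponential and using Lemma 4.4,
$$\sum_{j\ge1}|\theta_j(U)-\theta_j(V)|\le s\sum_{i>L}\frac{(2\lambda)^i}{i!}\le s\sum_{i>L}(e/6)^i\le s2^{-L}=o(1).$$
Also, $\sum_j|\theta_j(V)-\theta_j(V')|\le2s(1-e^{-\lambda\eta})\le2s\lambda\eta=o(1)$. ∎

**4.4 Proof of the Lower Bound** Fix a point $x^0\notin H$. In both cases the input function is $f_A$, and the input distribution is
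$$\mathcal D=3\epsilon\,\mathcal D^++3\epsilon\,\mathrm{Unif}(H)+(1-6\epsilon)\,\delta_{x^0}.$$

**LEMMA 4.6.** *In the yes case, with probability at least $0.99$, the function $f_A$ is a PTF, of weight at most $n^{8d}$ if $d\ge2$. In the no case, with probability $1-o(1)$, it is $\epsilon$-far from all PTFs under $\mathcal D$.*

*Proof.* In the yes case the number of atoms is Poisson with mean at most $4L^2s/\lambda=48Ls<P/200$. So it is at most $P/100$ with probability $1-o(1)$, and Lemmas 4.2 and 4.3 apply.

In the no case, the following hold with probability $1-o(1)$: the light atoms carry at least $0.4$ of the total mass, there are at least $n^{3d}$ of them, and $|A|/|H|=o(1)$. For a PTF $h$, let $\pi_h$ be the fraction of $H$ on which $h=1$. By Hoeffding's inequality and a union bound over at most $e^{Nn}$ PTFs, with probability $1-o(1)$ every $h$ equals $-1$ on at least a $0.9-\pi_h$ fraction of the light atoms. Then
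$$\Pr_{x\sim\mathcal D}[h(x)\ne f_A(x)]\ge1.2\epsilon(0.9-\pi_h)+3\epsilon(\pi_h-o(1))\ge\epsilon .$$
∎

*Proof.* [Proof of Theorem 1.1] Suppose a tester makes at most $Q$ queries and draws $k\le s/(1000\epsilon)$ samples. Generate each sample by first choosing one of the three components of $\mathcal D$. When the component is $\mathcal D^+$, take the next entry of the list, or a fresh draw if the list has run out. This gives the correct distribution. By Markov's inequality, the list runs out with probability at most $3\epsilon k/(s/2)+o(1)\le0.006+o(1)$.

Let $A'$ be the set of points in the list. The *ideal run* uses the same samples, aborts if the list runs out, and answers queries according to $f_{A'}$. It is a randomized function of the list alone. By Lemma 4.5, its acceptance probabilities in the two cases differ by $o(1)$.

The real run agrees with the ideal run unless the latter aborts or queries the location of an atom that was never written. These locations are uniform in $H$ and independent of the ideal run. So such a query occurs with probability at most $Qn^{4d}/2^q=o(1)$.

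The real acceptance probabilities therefore differ by at most $0.012+o(1)$. By Lemma 4.6, a correct tester makes them differ by more than $0.3$. Hence $k>s/(1000\epsilon)=\Omega(n^d/(\epsilon q\log n))$. ∎

## 5 Testing PTFs of Arbitrary Weight

**5.1 The Container Lemma** Fix a multiset $Y$, a function $g$ and the sets $\Delta_h$ as in Lemma 2.1. Fix positive integers $r$ and $t$. A $t$-subset of $Y$ is *feasible* if it is contained in $\Delta_h$ for some PTF $h$ with $|\Delta_h|\le r$. The number of feasible sets can be bounded independently of $|Y|$.

**LEMMA 5.1.** *There are at most $e(r+1)^t(2t+1)^N$ feasible sets.*

*Proof.* Let $Z$ contain each element of $Y$ independently with probability $p=1/(r+1)$. If $S$ is feasible with witness $h$, then
$$\Pr[\Delta_h\cap Z=S]\ge p^t(1-p)^r\ge p^t/e.$$
By Lemma 2.1 applied to $Z$, a $t$-set of the form $\Delta_h\cap Z$ is determined by a vector in $\{-t,\dots,t\}^N$. So for every $Z$ there are at most $(2t+1)^N$ such sets. Taking expectations proves the lemma. ∎

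**LEMMA 5.2. (CONTAINER LEMMA)** *Suppose $\Lambda>1$ satisfies $\Lambda^t>e(2t+1)^N$. One can assign to each $S\subseteq Y$ with $|S|<t$ a set $\mathsf{con}(S)\supseteq S$ of size at most $4\Lambda tr$, with the following property. If $y_1,\dots,y_t$ satisfy $y_i\notin\mathsf{con}(\{y_1,\dots,y_{i-1}\})$ for all $i$, then $\{y_1,\dots,y_t\}$ is not feasible.*

*Proof.* Let $\deg(S)$ be the number of feasible sets containing $S$, and define
$$\mathsf{con}(S)=S\cup\Big\{y\notin S:\ \deg(S\cup\{y\})>\frac{\deg(S)}{\Lambda(r+1)}\Big\}.$$
Since $\sum_{y\notin S}\deg(S\cup\{y\})\le t\deg(S)$, this set has size at most $t+\Lambda t(r+1)\le4\Lambda tr$.

For a sequence as in the statement, each $y_i$ divides the degree by at least $\Lambda(r+1)$. By Lemma 5.1,
$$\deg(\{y_1,\dots,y_t\})\le e(2t+1)^N/\Lambda^t<1.$$
A feasible set has degree one, so this set is not feasible. ∎

**5.2 The Tester** Let $Q$ be as in Theorem 1.2, and set
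$$\Lambda=\lfloor Q^{1/4}\rfloor,\quad t=\left\lceil\frac{(N+1)\log(2N+3)}{\log\Lambda}\right\rceil,\quad\delta=\frac\epsilon{64\Lambda^2t^2},\quad T=\left\lfloor\frac{4n}{\epsilon\log\Lambda}\right\rfloor+1.$$
As $\Lambda\ge2N+3$, we have $t\le N+1$. Hence $\Lambda^t\ge(2N+3)^{N+1}>e(2t+1)^N$.

The tester rejects as soon as no PTF is consistent with all the answers it has received. It keeps a multiset $Y$, which initially has $\lceil1/\delta\rceil$ copies of each point of the cube. It accepts if it completes $T$ rounds of the following form.

1. Query $\lceil(2/\delta)(Nn+\ln(10T))\rceil$ independent uniform elements of $Y$. Let $g$ be any PTF consistent with all answers so far. Define $\mathsf{con}$ from $Y$, $g$, $t$, $\Lambda$ and $r=\lceil\delta|Y|\rceil$.

2. Set $S=\emptyset$ and $B=\mathsf{con}(\emptyset)$. Repeat the following $b=\lceil16(t+\ln(10T))/\epsilon\rceil$ times. Draw $x\sim\mathcal D$, query it, and pick a uniformly random copy $y$ of $x$ in $Y$. If $f(y)\ne g(y)$ and $y\notin B$, add $y$ to $S$. When this makes $|S|=t$, end this step. After any other addition to $S$, add $\mathsf{con}(S)$ to $B$.

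3. Replace each element of $B$ by $\Lambda$ copies of itself.

*Proof.* [Proof of Theorem 1.2(ii)] The tester never rejects a PTF. Since $Q\le2^n$, we have $T=O(n/(\epsilon\log Q))$ and $b=O(n^d\log(n/\epsilon)/(\epsilon\log Q))$, so the number of samples $Tb$ is as claimed. The number of queries is
$$O(\Lambda^2N^3n^2\log(n/\epsilon)/\epsilon^2)\le\sqrt Q\,(n/\epsilon)^{7d}\le Q.$$

Suppose now that $f$ is $\epsilon$-far from all PTFs. In a given round, let $\mathcal D_Y$ be the distribution of a random copy of a sample. Call the round *good* if both of the following hold.

(1) Every PTF consistent with the queries of Step 1 disagrees with $f$ on at most $\delta|Y|/2$ elements of $Y$.

(2) If Step 2 is completed, then at its end either $|S|=t$ or $\Pr_{y\sim\mathcal D_Y}[f(y)\ne g(y),\ y\notin B]\le\epsilon/2$.

By a union bound over PTFs, (1) fails with probability at most $1/(10T)$. The set $B$ only grows during Step 2. So if (2) fails, then each of the $b$ samples had conditional probability more than $\epsilon/2$ of joining $S$, and yet fewer than $t$ did. By comparison with a binomial variable of mean $b\epsilon/2\ge8(t+\ln(10T))$, this also has probability at most $1/(10T)$. Thus, with probability at least $4/5$, every round that is played is good.

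Assume for a contradiction that all rounds are good and the tester accepts. Then some PTF $h$ is consistent with all the answers. In each round, (1) applied to $g$ and $h$ gives $|\Delta_h|\le r$. We also have $S\subseteq\Delta_h$. If $|S|$ reached $t$, then $S$ would be feasible, contrary to the Container Lemma. So the second alternative of (2) holds. Since $g$ disagrees with $f$ on mass at least $\epsilon$, we obtain
$$\Pr_{y\sim\mathcal D_Y}[y\in B]\ge\epsilon/2.\tag{5.1}$$

Let $\nu(x)$ be the number of copies of $x$ in $Y$, and consider
$$\Phi=\mathbb E_{x\sim\mathcal D}\big[\log(\nu(x)/|Y|)\big].$$
Initially $\Phi=-n$, and $\Phi\le0$ always. If a fraction $\psi(x)$ of the copies of $x$ lie in $B$, then Step 3 multiplies $\nu(x)$ by $1+(\Lambda-1)\psi(x)\ge\Lambda^{\psi(x)}$. By (5.1), $\mathbb E_{x\sim\mathcal D}[\psi(x)]\ge\epsilon/2$.

The set $B$ is a union of at most $t$ containers, and $r\le2\delta|Y|$. So $\Lambda|B|\le8\Lambda^2t^2\delta|Y|=\epsilon|Y|/8$, and Step 3 multiplies $|Y|$ by at most $1+\epsilon/8$. Each round therefore increases $\Phi$ by at least
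$$(\epsilon/2)\log\Lambda-\log(1+\epsilon/8)\ge(\epsilon/4)\log\Lambda.$$
After $T$ rounds we would have $\Phi>0$, a contradiction. ∎

## 6 Lower Bounds for Intersections of Two PTFs

*Proof.* [Proof of Theorem 1.3] Apply Lemma 4.1 to the first $n'=\lfloor(1-\alpha)n/2\rfloor$ variables, with $\beta=1/2$ and $q=\lceil\log^{d+2}n'\rceil$. This gives $H$, $\ell$, $m$ and $P=\Theta(n^d/\log^{d+2}n)$. Write a point of the cube as $(x,y)$, where $x\in\{0,1\}^{n'}$ and $y$ is the integer spelled in binary by the remaining variables.

Let $R=2^{\lceil\alpha n+2d\log n\rceil}$. For every position $(c,p)$ choose a key $\kappa(c,p)$ uniformly from $\{1,\dots,R\}$. For every pair $(u,v)$ choose a uniform bit $b(u,v)$. All these choices are independent. Put
$$\tau(u,v)=\sum_{c\in[m]}\kappa(c,u+cv).$$
Define the *tag* $\theta=\tau$ in the yes case, and $\theta=\tau+b$ in the no case. All values from $0$ to $mR+1$ fit in $y$. Let $f(x,y)=1$ exactly when $x=\langle u,v,a\rangle\in H$ and $y=\theta(u,v)$.

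With probability $4\epsilon$, the distribution $\mathcal D$ picks a uniform pair $(u,v)$ and a fresh uniform bit $b'$, and outputs
$$\big(\langle u,v,(1,\dots,1)\rangle,\ \theta(u,v)-b(u,v)+b'\big).$$
Otherwise it outputs a fixed point with $x\notin H$.

In the yes case, Lemma 4.1(ii) extends $\tau$ to an integer polynomial in $x$ of degree at most $d$. For a sufficiently large integer $M$, the polynomial $E=y-\tau+M\ell$ vanishes exactly where $f=1$. So $f$ is the intersection of $\mathrm{sgn}(1/2+E)$ and $\mathrm{sgn}(1/2-E)$.

In the no case, fix the keys. The $2P^2$ nontrivial points in the support of $\mathcal D$ then do not depend on $b$. Each pair $(u,v)$ has two of them, and $b(u,v)$ selects which one is positive. Any fixed labeling makes between zero and two errors on each pair, independently across pairs and one in expectation. By Hoeffding's inequality, it makes at most $P^2/2$ errors with probability at most $e^{-P^2/8}$. By Lemma 2.1, intersections of two PTFs induce at most $(2P^2+1)^{2N}=e^{o(P^2)}$ labelings. Hence $f$ is $\epsilon$-far from them with probability $1-o(1)$.

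Suppose a tester draws at most $P/(10^5\epsilon)$ samples. Except with probability $0.005$, at most $P/100$ of them are nontrivial and their pairs satisfy (a) and (b) of Lemma 4.2. Condition on such pairs and on all the bits $b$ and $b'$. The tags of the sampled pairs then determine the samples. They also determine $f$ everywhere except at points of $H$ with unsampled pairs.

By (b), each sampled pair has a key that no other sampled pair uses. Given all the other keys, the tags of the sampled pairs are independent and uniform on intervals of length $R$. Between the two cases these intervals are shifted by at most one. So the two joint distributions of these tags have distance at most $P/R=o(1)$.

Consider the ideal run that answers $-1$ to every query with an unsampled pair. It depends on the keys only through the tags of the sampled pairs. By (b), the tag of an unsampled pair involves a key that no sampled pair uses. So each such answer is wrong with probability at most $1/R$, and the real run differs from the ideal run with probability at most $2^{\alpha n}/R=o(1)$.

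The acceptance probabilities in the two cases thus differ by at most $0.01+o(1)$, so the tester is not correct. ∎

## A Missing Proofs

*Proof.* [Proof of Lemma 2.1] Suppose $\Delta_h$ and $\Delta_{h'}$ give the same vector, and write $h=\mathrm{sgn}(w^T\phi)$. Then
$$\sum_{y\in\Delta_h\setminus\Delta_{h'}}g(y)\,w^T\phi(y)=\sum_{y\in\Delta_{h'}\setminus\Delta_h}g(y)\,w^T\phi(y).$$
Every term on the left is negative and every term on the right is positive. So both sums are empty, and $\Delta_h=\Delta_{h'}$. For $g\equiv1$ the vector lies in $\{0,\dots,|Y|\}^N$, which bounds the number of labelings. Finally, $(2^n+1)^N\le e^{Nn}$. ∎

*Proof.* [Proof of Lemma 4.4] Let $a=1/(4L^2)$ and $C(x)=T_L\big((1+a-2x)/(1-a)\big)$, where $T_L$ is the Chebyshev polynomial. There are points $a=x_0<\dots<x_L=1$ with $C(x_i)=(-1)^i$. By Lagrange interpolation, every polynomial $p$ of degree at most $L$ satisfies
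$$p(0)=\sum_ic_ip(x_i),\qquad c_i=\prod_{j\ne i}\frac{x_j}{x_j-x_i}.$$
The sign of $c_i$ is $(-1)^i$, and $\sum_ic_i=1$. Taking $p=C$ gives
$$\sum_i|c_i|=C(0)=\cosh\left(L\ln\frac{1+\sqrt a}{1-\sqrt a}\right)\le\cosh(4/3)<3.$$
So the sum $Z$ of the positive $c_i$ is at most $2$.

Let $U=x_i$ with probability $c_i/Z$ for each $c_i>0$. Let $V=0$ with probability $1/Z$, and $V=x_i$ with probability $|c_i|/Z$ for each $c_i<0$. Then $\mathbb E[p(U)]=\mathbb E[p(V)]$ for every $p$ of degree at most $L$. ∎
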